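\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cl}{\textnormal{cl}}

\theoremstyle{definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Rem}{Remark}

\title{How much topology does it take to explain autoencoders?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoencoder tries to reproduce the points of a data set $K\subseteq\R^n$ after passing them through a latent space $\R^k$. Kvalheim and Sontag proved that, for a finite disjoint union of compact manifolds with boundary of dimension at most $k$, any accuracy can be achieved outside a closed set that has small volume and small boundary volume, avoids a given finite sample, and disconnects no component of $K$. Their argument uses Morse theory, the structure of basins of attraction, and isotopy extension. We prove the full theorem by point-set topology, applying two explicit maps in one coordinate chart after another. The proof makes no use of smoothness and works for every finite Borel measure.
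\end{abstract}

\section{Introduction}

High-dimensional data are often modeled as points of a low-dimensional manifold $K\subseteq \R^n$. An \concept{autoencoder} looks for coordinates on $K$ by fitting a continuous \concept{encoder} $F\colon\R^n\to\R^k$ and a continuous \concept{decoder} $G\colon\R^k\to\R^n$ so that $G(F(x))\approx x$ on $K$. Equality on all of $K$ would embed $K$ in $\R^k$, which is already impossible when $K$ is a circle and $k=1$.

\citet[Thm~1]{KS24} showed that the failure can be confined to a small set. In the statement below, $\mu$ and $\partial\mu$ are the \concept{intrinsic measures} on $K$ and $\partial K$, that is, the Riemannian volumes that their components inherit from $\R^n$. For each $\ell$ and $m$ we fix a family $\mathcal{F}^{\ell,m}$ of continuous maps $\R^\ell\to\R^m$ with the \concept{universal approximation} property: on each compact set, every continuous map $\R^\ell\to\R^m$ is a uniform limit of members of $\mathcal{F}^{\ell,m}$. The boundary of a manifold is allowed to be empty.

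\begin{restatable}[Kvalheim and Sontag]{Th}{ThmMain}\label{th:main}
Suppose that $k,n\geq 1$ and that $K\subseteq\R^n$ is a finite disjoint union of compact smoothly embedded submanifolds with boundary, all of dimension at most $k$. Given $\delta>0$ and a finite set $S\subseteq K$, one can find a closed set $K_0\subseteq K$ such that:
\begin{enumerate}
\item[(i)] $K_0\cap S=\varnothing$, $\mu(K_0)<\delta$, and $\partial\mu(K_0\cap\partial K)<\delta$;
\item[(ii)] $M\setminus K_0$ is connected for every component $M$ of $K$;
\item[(iii)] for every $\varepsilon>0$, some $F\in\mathcal{F}^{n,k}$ and $G\in\mathcal{F}^{k,n}$ satisfy
\[
\sup_{x\in K\setminus K_0}\|G(F(x))-x\|<\varepsilon .
\]
\end{enumerate}
\end{restatable}

Our purpose is to give a short elementary proof of this theorem. The deepest result that we quote is the Tietze extension theorem.

\begin{Rem}\label{rem:difficulty}
As \citet[Rem.~3]{KS24} point out, the theorem would be easy without (ii), since one could cut $K$ into small pieces and encode each separately. The difficulty is to find one \emph{connected} piece of each component $M$ that fits into $\R^k$ and contains most of $M$, most of $\partial M$, and all of $S\cap M$. Their proof obtains this piece from the basin of attraction of a gradient flow, and then moves it by an isotopy so that it contains the sample. We grow it from a point.
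\end{Rem}

The proof occupies \S\ref{sec:proof}. Its two maps are illustrated in \S\ref{sec:illustration}, and \S\ref{sec:discussion} compares it with earlier work. An appendix states the three textbook facts that it uses.

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

The plan is as follows. First (Lemma~\ref{lem:grow}), we show that a connected set that can be encoded may be stretched over any compact part of a chart that it meets, losing nothing outside that chart. Next (Lemma~\ref{lem:large}), we repeat this along a finite chain of charts, and so capture nearly all of any given measure. Extension and approximation then give the theorem.

In both lemmas, $M$ is a compact connected manifold with boundary of dimension $d\leq k$. A \concept{patch} is an open subset of $M$ homeomorphic to $\R^d$ or to the half-space
\[
\HH^d\coloneqq\{(y,t)\colon y\in\R^{d-1},\ t\geq 0\}.
\]
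Open coordinate balls and half-balls are patches, so the patches cover $M$. We call $P\subseteq M$ \concept{encodable} if $P$ is compact and connected and some open set $W\subseteq M$ containing $P$ admits a continuous injection $f\colon W\to\R^k$.

The proof of Lemma~\ref{lem:grow} pulls $P$ back by two maps. The first pushes the boundary inward until it just touches $P$. The second is a radial compression, a classical device in the topology of manifolds \citep{Brown62,DH62}.

\begin{Lem}\label{lem:grow}
If an encodable set $P$ meets a patch $B$, and $L\subseteq B$ is compact, then some encodable set contains $(P\setminus B)\cup L$.
\end{Lem}

\begin{proof}
Identify $B$ with $\R^d$ or $\HH^d$, and let $W$ and $f$ be as in the definition.

\textbf{Step 1 (pulling back).} Suppose that $h\colon B\to B$ is a continuous injection, equal to the identity outside a compact subset of $B$, whose image contains $P\cap B$. Extended by the identity, $h$ is a continuous injection of the compact space $M$ into itself. It is therefore a homeomorphism onto its image, and this image contains $P$. Thus $h^{-1}(P)$ is compact and connected, and the injection $f\circ h\colon h^{-1}(W)\to\R^k$ shows that it is encodable. Outside $B$ it coincides with $P$.

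\textbf{Step 2 (reduction to $0\in P$).} If $B=\R^d$, translate the coordinates so that $0\in P$. If $B=\HH^d$, the function $\|y\|+t$ has compact sublevel sets, so it attains a minimum $a$ on the nonempty closed subset $P\cap B$ of $B$, say at $(y_0,t_0)$. Define
\[
h_1(y,t)\coloneqq\bigl(y,\ \max\{t,\ a-\|y\|+t/2\}\bigr).
\]
For fixed $y$, the last coordinate increases strictly with $t$, from $\max\{0,a-\|y\|\}$ to $\infty$. Hence $h_1$ is a continuous injection with image $\{(y,t)\in B\colon \|y\|+t\geq a\}\supseteq P\cap B$. It is the identity outside the compact set $\{(y,t)\in B\colon\|y\|+t/2\leq a\}$. By Step~1 we may replace $P$ by $h_1^{-1}(P)$, changing $W$ and $f$ accordingly. The new $P$ contains $(y_0,0)$ because $h_1(y_0,0)=(y_0,t_0)$. After translating the coordinate $y$, we again have $0\in P$.

\textbf{Step 3 (stretching over $L$).} Write $D_s\coloneqq\{x\in B\colon\|x\|\leq s\}$, and choose $0<r<R$ with $D_r\subseteq W$ and $L\subseteq D_R$. Since $0\in P$, the compact set $P\cup D_r\subseteq W$ is connected, and so encodable. Let $\lambda$ be a continuous nondecreasing function on $[0,\infty)$ that equals $r/R$ on $[0,R]$ and $1$ on $[R+1,\infty)$, and define
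\[
h_2(x)\coloneqq\lambda(\|x\|)\,x .
\]
As $s\mapsto s\lambda(s)$ is an increasing bijection of $[0,\infty)$, the map $h_2$ is a continuous bijection of $B$. It is the identity outside $D_{R+1}$, and it sends $D_R$ onto $D_r$. By Step~1 applied to $P\cup D_r$, the set $h_2^{-1}(P\cup D_r)$ is encodable. It contains both $P\setminus B$ and $D_R\supseteq L$.
\end{proof}

An application of Lemma~\ref{lem:grow} can lose points, but only points of $B\setminus L$. The proof of Lemma~\ref{lem:large} adds up these losses.

\begin{Lem}\label{lem:large}
For every finite Borel measure $\nu$ on $M$ and every $\eta>0$, there is a connected open set $U\subseteq M$ such that $\nu(M\setminus U)<\eta$ and the closure $\cl(U)$ admits a continuous injection into $\R^k$.
\end{Lem}

\begin{proof}
Cover $M$ by finitely many patches. Their intersection graph is connected because $M$ is, so we can list them, with repetitions, as $B_1,\ldots,B_N$ in such a way that consecutive patches meet. Each $B_i$ is an increasing union of a sequence of compact sets, so it has a compact subset $L_i$ with $\nu(B_i\setminus L_i)<\eta/N$. For $i<N$, add a point of $B_i\cap B_{i+1}$ to $L_i$.

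Let $P_0$ consist of one point of $B_1$. It is encodable because $B_1$ embeds in $\R^k$. Lemma~\ref{lem:grow} now gives encodable sets
\[
P_i\supseteq(P_{i-1}\setminus B_i)\cup L_i,\qquad i=1,\ldots,N,
\]
each application being possible because $P_0$ meets $B_1$ and $P_i\supseteq L_i$ meets $B_{i+1}$. Given $x\in M$, let $i$ be the last index with $x\in B_i$. If $x\in L_i$, then $x$ lies in $P_i$ and in all the later sets. Therefore
\[
M\setminus P_N\subseteq\bigcup_{i=1}^N(B_i\setminus L_i),\qquad\text{and so}\qquad\nu(M\setminus P_N)<\eta .
\]
Finally, let $W\supseteq P_N$ be an open set that injects continuously into $\R^k$. Cover $P_N$ by finitely many connected open sets, each meeting $P_N$ and having its closure in $W$, and let $U$ be their union. Then $U$ is connected because $P_N$ is, and $\cl(U)\subseteq W$.
\end{proof}

It remains to choose $\nu$ and to pass to the families $\mathcal{F}^{\ell,m}$. We recall the statement first.

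\ThmMain*

\begin{proof}
We may assume that $K\neq\varnothing$. Let $M_1,\ldots,M_m$ be its components, which are compact and open in $K$. Define a finite Borel measure on $K$ by
\[
\nu(E)\coloneqq\mu(E)+\partial\mu(E\cap\partial K)+\delta\cdot\#(E\cap S).
\]
Apply Lemma~\ref{lem:large} to each $M_j$, with $\eta=\delta/m$, to get $U_j\subseteq M_j$. The closed set $K_0\coloneqq K\setminus\bigcup_jU_j$ has $\nu(K_0)<\delta$, which gives all three parts of (i). Since $M_j\setminus K_0=U_j$, (ii) holds as well.

The sets $\cl(U_j)$ are disjoint and compact, and their images in $\R^k$ can be made disjoint by translations. This gives a continuous injection $f\colon A\to\R^k$ on the compact set $A\coloneqq\bigcup_j\cl(U_j)$, with continuous inverse $f^{-1}\colon f(A)\to\R^n$. By the Tietze theorem, $f$ and $f^{-1}$ extend continuously to $\R^n$ and $\R^k$, so universal approximation applies to both.

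Given $\varepsilon>0$, choose $G\in\mathcal{F}^{k,n}$ with $\|G(f(x))-x\|<\varepsilon/3$ for all $x\in A$. Since $G$ is uniformly continuous on a compact neighborhood of $f(A)$, any $F\in\mathcal{F}^{n,k}$ close enough to $f$ on $A$ satisfies $\|G(F(x))-G(f(x))\|<\varepsilon/3$ for all $x\in A$. Then $\|G(F(x))-x\|<2\varepsilon/3$ on $A\supseteq K\setminus K_0$, which proves (iii).
\end{proof}

\begin{Rem}\label{rem:general}
Smoothness served only to define $\mu$ and $\partial\mu$, and we used nothing about these Borel measures except their finiteness. Theorem~\ref{th:main} therefore holds for finite disjoint unions of compact \emph{topological} manifolds with boundary in $\R^n$, with $\mu$ and $\partial\mu$ replaced by \emph{arbitrary} finite Borel measures. In particular, the absolute continuity assumed in \citet[Rem.~7]{KS24} can be dropped.
\end{Rem}

\section{Illustration}\label{sec:illustration}

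Two examples, neither of which is needed for the proof, show what $h_1$ and $h_2$ do.

For $h_1$, take $B=\HH^2$ and let $P$ be the segment $[-2,2]\times\{1\}$, so that $a=1$. The image of $h_1$ omits the triangle shaded in Figure~\ref{fig:contact}, and $h_1^{-1}(P)$ is the graph of $t=\min\{1,2|y|\}$ over $[-2,2]$. The segment has been bent so as to reach the boundary. It matters that the push stops at first contact: with $1<a<3$, the triangle would swallow the middle of $P$, and the preimage would have two components.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=1]
\fill[gray!25] (-1,0)--(0,1)--(1,0)--cycle;
\draw (-2.6,0)--(2.6,0);
\draw[dashed] (-1,0)--(0,1)--(1,0);
\draw[very thick,blue] (-2,1)--(2,1);
\fill (0,1) circle (1.6pt) node[above] {$(y_0,t_0)$};
\node[blue,above] at (1.6,1) {$P$};
\node[below] at (2.2,0) {$\partial M$};
\draw[<-] (2.9,0.6)--(4.1,0.6) node[midway,above] {$h_1$};
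\begin{scope}[xshift=7cm]
\draw (-2.6,0)--(2.6,0);
\draw[very thick,blue] (-2,1)--(-0.5,1)--(0,0)--(0.5,1)--(2,1);
\fill (0,0) circle (1.6pt) node[below] {$(y_0,0)$};
\node[blue,above] at (1.4,1) {$h_1^{-1}(P)$};
\node[below] at (2.2,0) {$\partial M$};
\end{scope}
\end{tikzpicture}
\caption{Step~2 of Lemma~\ref{lem:grow}. \emph{Left:} the boundary is pushed in until it touches $P$. \emph{Right:} the preimage of $P$ is still connected and now meets $\partial M$.}
\label{fig:contact}
\end{figure}

For $h_2$, let $k=1$, let $M$ be the circle $\R\cup\{\infty\}$, and take $B=\R$. The arc $P=M\setminus(2,3)$ is encodable, with $W=M\setminus\{5/2\}$. If $r=1$ and $R>3$, then $h_2$ maps $[R,R+1]$ onto $[1,R+1]$, so $h_2^{-1}(P)$ is the complement of an interval contained in $(R,R+1)$. The gap cannot disappear, since a circle does not embed in $\R$. It has been moved to a place whose measure tends to $0$ as $R\to\infty$, whichever finite measure we use.

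\section{Discussion}\label{sec:discussion}

The closest earlier argument is the original one of \citet[\S2]{KS24}. Its first lemma quotes the existence of a Morse function with a single local minimum and prescribed boundary behavior, the structure of the stable manifolds of its gradient, and Wilson's theorem that a basin of attraction is diffeomorphic to a Euclidean space. Its second lemma accommodates $S$ by means of the classification of $1$-manifolds, the multiple transitivity of diffeomorphism groups, and isotopy extension. Its third uses an exhaustion function to thicken the exceptional set. Lemmas~\ref{lem:grow} and~\ref{lem:large} replace all of these tools. Because they allow any finite measure, the volume, the boundary volume, and the sample are handled together. Our last step (separating the components in $\R^k$, extending, and approximating) follows theirs.

For manifolds without boundary, \citet[Rem.~5]{KS24} offer a shorter route to their first lemma through the Riemannian cut locus. It quotes the theorem that the cut locus is a closed null set whose complement is a cell, which is the whole content of that lemma in this case. The sequel \citep[Thm~3]{KS25} strengthens Theorem~\ref{th:main}, starting from the same Morse-theoretic construction. That construction does yield information beyond Theorem~\ref{th:main} which we do not claim: exact reconstruction by smooth maps, on nested contractible sets whose union has full measure.

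The idea of stretching a cell across a manifold by homeomorphisms supported in charts is old, and we take it from the work of \citet{Brown62} and \citet{DH62} on dense open cells; see also \citet{Berlanga87}. Combined with the work of \citet{OU41}, Brown's theorem gives an open cell of full measure for nonatomic measures of full support that vanish on the boundary \citep[Cor.~1.4]{Guiheneuf12}. Such a cell lies in the interior of the manifold, so it carries none of $\partial\mu$ and contains no point of $S\cap\partial K$. None of these theorems is used above. Pushing a boundary along the last coordinate of a chart is also a familiar device, for instance from the proof of the collar theorem by \citet{Connelly71}. What we have not found in earlier work is the use of such a push, stopped at first contact with a compact connected set, to carry the stretching argument to the boundary while preserving connectedness.

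Finally, the proof is qualitative. On each component, the encoder that we approximate is a composition of at most $2N$ explicit local maps followed by one chart and a translation. It would be interesting to know whether, for smooth $K$, a careful choice of patches leads to useful bounds on the size of a neural network satisfying (iii), in terms of $\delta$, $\varepsilon$, $S$, and the geometry of $K$.

\begin{thebibliography}{9}

\bibitem[Berlanga(1987)]{Berlanga87}
R.~Berlanga.
A mapping theorem for topological sigma-compact manifolds.
\emph{Compositio Mathematica}, 63(2):209--216, 1987.

\bibitem[Brown(1962)]{Brown62}
M.~Brown.
A mapping theorem for untriangulated manifolds.
In \emph{Topology of 3-Manifolds and Related Topics}, pp.~92--94. Prentice-Hall, 1962.

\bibitem[Connelly(1971)]{Connelly71}
R.~Connelly.
A new proof of Brown's collaring theorem.
\emph{Proceedings of the American Mathematical Society}, 27:180--182, 1971.

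\bibitem[Doyle and Hocking(1962)]{DH62}
P.~H. Doyle and J.~G. Hocking.
A decomposition theorem for $n$-dimensional manifolds.
\emph{Proceedings of the American Mathematical Society}, 13:469--471, 1962.

\bibitem[Folland(1999)]{Folland99}
G.~B. Folland.
\emph{Real Analysis: Modern Techniques and Their Applications}. Wiley, second edition, 1999.

\bibitem[Guih\'eneuf(2012)]{Guiheneuf12}
P.-A. Guih\'eneuf.
Propri\'et\'es dynamiques g\'en\'eriques des hom\'eomorphismes conservatifs.
arXiv:1207.2348, 2012.

\bibitem[Kvalheim and Sontag(2024)]{KS24}
M.~D. Kvalheim and E.~D. Sontag.
Why should autoencoders work?
\emph{Transactions on Machine Learning Research}, 2024. arXiv:2310.02250.

\bibitem[Kvalheim and Sontag(2025)]{KS25}
M.~D. Kvalheim and E.~D. Sontag.
Autoencoding dynamics: Topological limitations and capabilities.
arXiv:2511.04807, 2025.

\bibitem[Oxtoby and Ulam(1941)]{OU41}
J.~C. Oxtoby and S.~M. Ulam.
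Measure-preserving homeomorphisms and metrical transitivity.
\emph{Annals of Mathematics}, 42:874--920, 1941.

\end{thebibliography}

\appendix

\section{Appendix: Standard facts used in the proof}

Besides the basic properties of compactness, connectedness, and continuity, \S\ref{sec:proof} uses only the following facts \citep[Ch.~1 and~4]{Folland99}.
\begin{itemize}
\item A continuous injection from a compact space into a Hausdorff space is a homeomorphism onto its image.
\item If $\nu$ is a finite measure and $E_1\subseteq E_2\subseteq\cdots$ are measurable sets with union $E$, then $\nu(E\setminus E_j)\to0$.
\item (\concept{Tietze extension theorem}, applied to each coordinate.) Every continuous map from a closed subset of $\R^\ell$ to $\R^m$ extends to a continuous map $\R^\ell\to\R^m$.
\end{itemize}

\end{document}
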